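# Certifying Binary Perceptrons Perfectly Efficiently

Claude

*Autonomous unpublished manuscript*

A perceptron with $n$ binary weights can be learnt exactly and quickly from $O(n\log n)$ uniformly drawn examples. We ask how many examples an efficient learner needs before it can *prove*, from the sample alone, that it has succeeded. It is shown that error $\varepsilon$ can be certified in time $n^{O(D)}$ from a sample of order $n\min\{\varepsilon^{-1}(n/D)^{1/4},(n/D)^{1/2}\}$. Below this order, no polynomial of degree $D$ distinguishes a random sample from one that a second, distant perceptron also fits. Two new thresholds emerge: $n^{5/4}$ for certified small error and $n^{3/2}$ for certified perfect generalisation. The size of the smallest branch-and-bound proof is determined up to logarithms in the exponent. Sum-of-squares proofs of polynomial degree are shown to certify nothing below $n^{9/8}$ examples.

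## 1. INTRODUCTION

Let $n$ be odd and $\mathbb B=\{-1,1\}$. A binary perceptron $w\in\mathbb B^n$ gives the input $u\in\mathbb B^n$ the label $\operatorname{sgn}\langle w,u\rangle$. After reflection of the negative examples, a sample is a list $u^1,\dots,u^m$ of vertices, and $v\in\mathbb B^n$ is *consistent* with it if

$$\langle v,u^t\rangle\ge1,\qquad t=1,\dots,m.\tag{1}$$

Call the sample *genuine* if its members are independent and uniform on the positive half-cube of the target $w$. The *error* of $v$ is the fraction of the cube on which its label differs from that of $w$.

Lyuu and Rivin [16] showed that $1.45n$ genuine examples leave only the target consistent. Fang and Venkatesh [7] showed that the majority rule $\operatorname{sgn}\sum_tu^t$ returns the target once $m$ passes $\pi n\log n$. They concluded that the NP-complete integer program (1) is almost always tractable when it has enough inequalities.

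These guarantees concern the source of the sample. If examples are correctly labelled but unfairly selected, a consistent hypothesis may be far from the target. Likewise, an integer programming routine that has found one solution of (1) has yet to show that there are no others. When can this be proved efficiently from the sample in hand? With unlimited time, $1.45n$ examples suffice. With limited time, we find that the governing quantity is

$$m^*(\varepsilon,D)=n\min\left\{\frac1\varepsilon\Big(\frac nD\Big)^{1/4},\ \Big(\frac nD\Big)^{1/2}\right\}.$$

We prove the following.

- Error $\varepsilon$ can be certified in time $n^{O(D)}$ from $O(m^*)$ examples.
- If $m=o(m^*)$, there are forged samples, consistent with a perceptron of error above $\varepsilon$, that no polynomial of degree $D$ distinguishes from genuine ones.
- The smallest branch-and-bound proof of uniqueness has size $\exp(n^3/m^2)$, up to logarithmic factors in the exponent.
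- If $m\le n^{9/8-\delta}$, sum-of-squares proofs of degree $n^{\delta/4}$ cannot even exclude a consistent perceptron whose error is nearly $\frac12$.

The lower bounds are unconditional for the classes of tests and proofs named. Their extension to all efficient algorithms is a conjecture and is not claimed.

Learners that may abstain but may not err go back to Rivest and Sloan [17]. The upper bound $n^{3/2}$ at $D=1$ is close to results on selective classification with real weights [6]. Testable learning [18] and the certification of solution counts in sparse constraint problems [11] pose related questions, while [1] studies the number of examples in a certificate without regard to computation. We know of no earlier superlinear lower bound for the present problem, nor of an earlier appearance of the exponent $5/4$.

Several of our tools are borrowed. Hiding a solution to defeat certification is taken from [2, 15], and moment matching from [4]. Our use of linear programs is akin to that in [14]. Earlier sum-of-squares bounds for dense random constraints [5, 9] treat equations or moment conditions by means of graph matrices. We treat inequalities by a different, deterministic construction, modelled on the chaos expansion of an infinitely divisible law [12].

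Sections 2 and 3 collect facts and definitions, and Section 4 proves three lemmas. Perfect generalisation is treated in Section 5, $\varepsilon$-generalisation in Section 6, and sums of squares in Section 7.

## 2. PRELIMINARIES

The letters $c,C$ denote absolute positive constants that may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$. Unmarked norms are Euclidean or operator norms, and $y_-=\max(-y,0)$.

By symmetry we take $w=\mathbf 1=(1,\dots,1)$ and write $H=\mathbf 1^\perp$. The *margin* of an example is $z_t=\langle\mathbf 1,u^t\rangle$. A *slice* is the set of vertices with a given margin. Conditioned on their margins, genuine examples are independent and uniform on their slices.

*Fact 1* (Learning [7, 16]). If $m\ge4n\log n$, then with high probability majority rule returns the target, and no other binary perceptron is consistent. A perceptron at Hamming distance $h\to\infty$ from the target has error $(1+o(1))\frac2\pi\sin^{-1}\sqrt{h/n}$.

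*Fact 2* (Margins). A genuine margin takes each value with probability at most $C/\sqrt n$. Also $\mathbb P\{z\le y\}\ge cy/\sqrt n$ for $1\le y\le\sqrt n$, and $\mathbb P\{z>y\}\le2e^{-y^2/2n}$.

*Fact 3* (Linear forms on a slice). If $u$ is uniform on the slice of margin $z$ and $x\in H$, then

$$\mathbb E\langle x,u\rangle^2=\frac{n^2-z^2}{n(n-1)}\|x\|^2,\qquad \mathbb Ee^{\langle x,u\rangle}\le e^{\|x\|^2}.$$

The second bound follows from negative association [13], applied to the positive and negative parts of $x$.

*Fact 4* (Tall random matrices). Let $g_1,\dots,g_N$ be independent vectors in dimension $d$, with $\mathbb Ee^{\langle x,g_t\rangle}\le e^{\|x\|^2}$ and $\mathbb E\langle x,g_t\rangle^2\ge\|x\|^2/2$ for all $x$. There is an absolute integer $C_0$ such that, if $N\ge C_0d$, then with probability $1-e^{-cN}$ every $x$ satisfies

$$\sum_t\langle x,g_t\rangle^2\le CN\|x\|^2,\qquad \sum_t\langle x,g_t\rangle_-\ge cN\|x\|.$$

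The first bound is standard [20, Chap. 4]. The second holds for fixed $x$ by Hoeffding's inequality, and the first extends it from a net to the sphere.

*Fact 5* (Matrix Chernoff bound [19]). A sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $L$, has with high probability norm at most $C(\mu+L\log n)$, where $\mu$ is the norm of its mean.

*Fact 6* (Random intersections). If $S,S'$ are independent uniform $h$-subsets of an $n'$-set, then $|S\cap S'|-h^2/n'$ has $L^d$ norm at most $C(\sqrt{dh^2/n'}+d)$. This is Bernstein's inequality for sampling without replacement [10].

For the last fact, let $A=(a_1,b_1,\dots,a_j,b_j)$ range over lists of distinct indices, and put $\psi_A(x)=\prod_i(x_{a_i}-x_{b_i})$. If $x\in\mathbb B^n$ has at least $j$ coordinates of each sign, let $e_j(x)$ be the vector $(\psi_A(x))_A$ scaled to unit length.

*Fact 7* (Harmonic analysis on slices; see [8]). On a slice, the polynomials of degree at most $D$ form the orthogonal sum of the spaces $V_j=\operatorname{span}\{\psi_A\}$, $j\le D$. The vectors $e_j(x)$, from all slices, span one irreducible representation $E_j$ of the symmetric group, of dimension $d_j=\binom nj-\binom n{j-1}$. The map $a\mapsto\sqrt{d_j}\langle a,e_j(\cdot)\rangle$ is an isometry from $E_j$ onto $V_j$. Any vector of $E_j$ fixed by the stabiliser of $x$ is a multiple of $e_j(x)$.

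## 3. CERTIFICATES

An *$\varepsilon$-rival* of $w$ is a consistent binary perceptron whose error relative to $w$ exceeds $\varepsilon$. A learner *certifies error $\varepsilon$* if

1. on every sample, it either abstains or returns a perceptron that has no $\varepsilon$-rival; and
2. on a genuine sample, it returns the target with high probability.

Such a learner cannot be misled by any selection of correctly labelled examples. In effect it refutes the system

$$v\in\mathbb B^n,\qquad \langle v,u^t\rangle\ge1\ \ (1\le t\le m),\qquad\langle v,w\rangle\le\ell.\tag{2}$$

Perfect generalisation corresponds to $\ell=n-2$. We consider three kinds of evidence.

*Trees.* A branch-and-bound refutation is a binary tree whose internal nodes each split on the value of one weight. At every leaf, (2) must be infeasible even when the unassigned weights range over $[-1,1]$.

*Sums of squares.* A refutation of degree $D$ is an identity on $\mathbb B^n$,

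$$-1=\Sigma(v)+\Sigma_0(v)\big(\ell-\langle v,w\rangle\big)+\sum_t\Sigma_t(v)\big(\langle v,u^t\rangle-1\big),$$

in which each $\Sigma$ is a sum of squares of polynomials of degree at most $D$.

*Polynomial tests.* Let $Q$ be the law of a genuine sample. We say that *degree $D$ is fooled at error $\varepsilon$* if there is a law $P$, supported on samples consistent with both $w$ and an $\varepsilon$-rival, such that

$$|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\sqrt{\operatorname{Var}_Qf}$$

uniformly over polynomials $f$ of degree at most $D$ in the $mn$ entries of the sample. A certifying learner must distinguish $P$ from $Q$, because it can never return $w$ under $P$.

## 4. THREE LEMMAS

The algorithms rest on the examples nearest the boundary.

**LEMMA 1.** *Let $n\log n\le m\le n^{3/2}$, $R=n^{3/2}/m$ and $N=C_0n$. Let $T$ index the $N$ examples of least margin, with ties broken by index. With high probability, $z_t\le CR$ for $t\in T$, and*

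$$cN\|x\|^2\le\sum_{t\in T}\langle x,u^t\rangle^2\le CN\|x\|^2\qquad(x\in H).\tag{3}$$

*Moreover, if $v=\bar v\mathbf 1+x$, with $x\in H$, has $\langle v,u^t\rangle\ge0$ for all $t$, then $\|x\|\le CR\max(\bar v,0)$.*

*Proof.* By Fact 2 and Chernoff's bound, at least $N$ margins are at most $CR$. Condition on the margins. By Fact 3, Fact 4 applies to the projections on $H$ of the examples in $T$. This gives (3), the lower bound following by Cauchy–Schwarz. Finally, $\langle x,u^t\rangle\ge-\bar vz_t$, so that

$$cN\|x\|\le\sum_{t\in T}\langle x,u^t\rangle_-\le CNR\max(\bar v,0).\qquad∎$$

For a nonconstant vertex $x$, let $\tilde x$ be its projection on $H$, scaled to unit length. Put $\Omega_j(x,y)=\langle e_j(x),e_j(y)\rangle$.

**LEMMA 2.** *Let $r=\langle\tilde x,\tilde y\rangle$ and $q^2=\sum_l\tilde x_l^2\tilde y_l^2$. Then*

$$|\Omega_j(x,y)|\le C^j\big(|r|+q\sqrt j+j/n\big)^j.$$

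*Proof.* We may evaluate $\psi_A$ at $\tilde x,\tilde y$ in place of $x,y$. Write $(a)_j$ for the falling factorial. If $x$ has $a$ positive coordinates, then $(a)_j\ge(a/e)^j$ gives

$$\sum_A\psi_A(\tilde x)^2=2^j(a)_j(n-a)_j\Big(\frac n{a(n-a)}\Big)^j\ge(2n/e^2)^j.$$

The same holds for $y$. Expanding the products and using symmetry gives

$$\sum_A\psi_A(\tilde x)\psi_A(\tilde y)=2^j\sum_{i=0}^j(-1)^i\binom ji(n-j-i)_{j-i}\,(j-i)!\,i!^2\,K_i,$$

where $K_i$ is the coefficient of $\alpha^{j-i}\beta^i\gamma^i$ in $\prod_l(1+\alpha\tilde x_l\tilde y_l+\beta\tilde x_l+\gamma\tilde y_l)$.

Let $\kappa=|r|+q\sqrt j$, and take $|\alpha|=j/\kappa$ and $|\beta|=|\gamma|=\sqrt j$. Since $|1+t|\le\exp(\operatorname{Re}t+|t|^2/2)$ and $\tilde x,\tilde y\in H$, the product has modulus at most $e^{6j}$. Cauchy's estimate yields $|K_i|\le e^{6j}(\kappa/j)^{j-i}j^{-i}$. The displayed sum is therefore at most $C^j(n\kappa+j)^j$ in modulus. Divide by the norms. ∎

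The next lemma constructs the forged samples.

**LEMMA 3.** *Let $m\ge n$, $D\ge1$ and $\rho=\sqrt{D/n}$. Let $h$ be even, with $n\rho\le h\le n/4$, and define $\eta$ by*

$$m=\eta^3n^{3/2}/\sqrt{h\rho}.$$

*If $\eta\le c$ and $n$ is large, there is a law $P$ on samples consistent with both $\mathbf 1$ and a perceptron at Hamming distance $h$, such that*

$$|\mathbb E_Pf-\mathbb E_Qf|^2\le C\eta\operatorname{Var}_Qf$$

*for every $f$ of degree at most $D$.*

*Proof. The forgery.* Choose an $h$-set $S$ uniformly, and let $v$ equal $-1$ exactly on $S$. Given $S$, draw the examples independently, each with a genuine margin $z$. Put $y=\sum_{i\in S}u_i$. Then $v$ is consistent with $u$ exactly when $y<z/2$.

If $z>2h$ this is automatic, and we draw $u$ uniformly from its slice. Otherwise we prescribe the law of $y$, and draw $u$ uniformly given $(z,y)$. Every even $y\in[-h,h]$ is attainable. For a genuine example, $y$ has mean and variance

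$$\mu=\frac{zh}n\le\min\Big(\frac z4,\frac h2\Big),\qquad \sigma^2=\frac{h(n-h)}{n-1}\Big(1-\frac{z^2}{n^2}\Big)\in\Big[\frac h2,h\Big].$$

Let $z_0=\sqrt{h\rho}/\eta$, which is at least $40$. For $z<40$, set $y=0$.

For $40\le z\le2h$, put $a=\min(z/10,\sqrt h/2)\ge4$. Let $y=y'+y''$, where $y''$ is independent of $y'$ and uniform on the even integers of $[-a,a]$. Consider two laws of mean $\mu$:

- the law on the even integers adjacent to $\mu$, which has variance at most $1$;
- the two-point law on the largest even integers not exceeding $\mu+a$ and $\mu-2h/a$ respectively, which has variance at least $h$.

If $z<z_0$, give $y'$ the first law. If $z\ge z_0$, mix the two so that $\operatorname{Var}y=\sigma^2$. This is possible because $\operatorname{Var}y''\le h/4$.

In both cases $|y|\le h$ and $y\le\mu+2a<z/2$. The variable $\xi=(y-\mu)/\sqrt h$ satisfies $|\xi|\le C$ for $z<z_0$. For $z\ge z_0$ it satisfies $\mathbb E\xi^2\le1$ and $|\xi|\le C\max(1,\sqrt h/z)$.

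*The likelihood ratio.* For $1\le j\le D$ and $z\le2h$, let $\mu_j(z)=\mathbb E_P[\Omega_j(v,u)\mid z]$. Set $\mu_j(z)=0$ for $z>2h$, and put $\Gamma_j=d_j\mathbb E\mu_j(z)^2$.

The law of $u$ given $v$ and $z$ is invariant under the stabiliser of $v$. By Fact 7, the component in $V_j$ of its density corresponds to the vector $\sqrt{d_j}\mu_j(z)e_j(v)$. Project $dP/dQ-1$, for each list of margins, on the polynomials of degree at most $D$. The squared norm of the result is

$$W=\mathbb E_{v,v'}\sum_{1\le j_1+\dots+j_m\le D}\ \prod_{t:\,j_t>0}\Gamma_{j_t}\Omega_{j_t}(v,v'),\tag{4}$$

where $v'$ is an independent copy of $v$. By Cauchy–Schwarz, it suffices to show that $W\le C\eta$.

*The coefficients.* For the pair $(v,u)$ we have $|r|\le C|\xi|/\sqrt n$ and $q\le C/\sqrt n$. Since $d_j\le(en/j)^j$, Lemma 2 gives

$$\sqrt{d_j}\,|\Omega_j(v,u)|\le C^j(1+|\xi|)^j.$$

On a slice, $\Omega_j(v,u)$ is a polynomial of degree at most $j$ in $y$, with genuine mean zero. Hence $\mu_1(z)=0$ for $z\ge40$, and $\mu_2(z)=0$ for $z\ge z_0$. For $z<40$, the identity $\Omega_1=r$ gives $d_1\mu_1(z)^2\le Ch/n^2$.

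The definitions give

$$mz_0/\sqrt n=\eta^2n,\qquad h/z_0^2=\eta^2/\rho,\qquad n\le m\le\eta^3n/\rho.$$

In particular $\rho\le\eta^3$. Fact 2 now yields $m\Gamma_1\le C\eta^3$ and $m\Gamma_2\le C\eta^2n$. For $j\ge3$ it yields

$$m\Gamma_j\le C^j\Big(m+\frac m{\sqrt n}\sum_{z\ge z_0}(h/z^2)^{j-2}\Big)\le C^j\eta^2n\,(\eta/\rho)^{j-2}.$$

Write $\rho_d=\sqrt{d/n}$. All three bounds are covered by

$$m\Gamma_j\le(C\eta)^j\,n\rho_d^{\,2-j}\qquad(1\le j\le d\le D).\tag{5}$$

*The overlaps.* For the pair $(v,v')$ we have

$$r=\frac{|S\cap S'|-h^2/n}{h(1-h/n)},\qquad q^2\le\frac{|S\cap S'|}{h^2}+\frac{Ch}{n^2}\le\frac{|r|}h+\frac Cn.$$

Let $j\le d\le D$. Then $d/h\le\rho_d$, so Lemma 2 gives $|\Omega_j(v,v')|\le C^j(|r|+\rho_d)^j$. By Fact 6,

$$\mathbb E\prod_t|\Omega_{j_t}(v,v')|\le(C\rho_d)^d\qquad\text{when }\sum_tj_t=d.\tag{6}$$

Consider the terms of (4) with total degree $d$ and with $k$ nonzero indices. There are at most $m^k/k!$ choices of positions and $2^d$ choices of degrees. Since $n\rho_d^2=d$, (5) and (6) give

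$$W\le\sum_{d\ge1}(C\eta)^d\sum_k\frac{d^k}{k!}\le\sum_{d\ge1}(eC\eta)^d=O(\eta).\qquad∎$$

## 5. PERFECT GENERALISATION

**THEOREM 1.** *Let $4n\log n\le m\le n^{3/2}$ and $k=n^3/m^2$.*

1. (Sufficiency). *Error zero can be certified in time $n^{O(k)}$, by a branch-and-bound refutation of (2) with $\ell=n-2$.*
2. (Necessity for trees). *With high probability, every such refutation has at least $2^{\lfloor ck/\log^3n\rfloor}$ leaves.*
3. (Necessity for polynomials). *Every degree $D=o(k)$ is fooled at error zero.*

*Proof. Part 1.* Compute $w$ by majority rule. Branch on the weights in order, closing a node as soon as its linear program is infeasible. Return $w$ if the tree closes within $(n+1)^{Ck}$ nodes, and abstain otherwise. Any answer is then correct.

On a genuine sample, Lemma 1 shows that a feasible point $v=\bar v\mathbf 1+x$ has $0<\bar v\le1$ and $\|x\|^2\le Ck$. Each weight fixed at $-1$ contributes at least $1$ to $\|x\|^2$. So at most $(n+1)^{Ck}$ nodes are feasible. By Fact 1, no complete assignment is feasible, and the tree closes.

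*Part 2.* Let $U$ be the matrix with rows $u^t$, and let $s=\lfloor cn/\log n\rfloor$. Up to the signs of its rows, $U$ has independent uniform entries. Apply Fact 4 to the columns of each set of $2s$ rows, and take a union bound over the at most $m^{2s}$ sets. With high probability, every $\lambda$ with at most $2s$ nonzero entries satisfies

$$\|U^{\mathsf T}\lambda\|\le C\sqrt n\|\lambda\|,\qquad\|U^{\mathsf T}\lambda\|_1\ge cn\|\lambda\|.\tag{7}$$

Put $z_0=cs\sqrt n/m$. With high probability, $T=\{t:z_t\le z_0\}$ has at most $s$ members.

Take any $\lambda\ge0$, and let $g=U^{\mathsf T}\lambda$. Then $\|g\|_1\ge\langle g,\mathbf 1\rangle\ge z_0\sum_{t\notin T}\lambda_t$. As in [3], sort the entries outside $T$ in decreasing order and cut them into blocks of length $s$. Let $\lambda^0$ consist of $T$ and the first block, and let $\lambda^1,\lambda^2,\dots$ be the remaining blocks. Each entry is at most the mean of the preceding block, so

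$$\sum_{j\ge1}\|\lambda^j\|\le\frac{\|g\|_1}{z_0\sqrt s}.$$

By (7), $cn\|\lambda^0\|\le\|g\|_1+Cn\sum_{j\ge1}\|\lambda^j\|$. As $z_0\sqrt s\le n$, it follows that $\sum_{j\ge0}\|\lambda^j\|\le C\|g\|_1/(z_0\sqrt s)$. Hence

$$\|g\|\le C\sqrt{n/s}\,\|g\|_1/z_0,\qquad\|\lambda\|_1\le C\|g\|_1/z_0.$$

Let $k'=\lfloor cz_0^2s/n\rfloor$, and note that $z_0^2s/n$ is of order $k/\log^3n$. We may assume $k'\ge1$. Then

$$\|g\|_1-2\sqrt{k'}\,\|g\|\ge\|\lambda\|_1.$$

Fix any $k'$ or fewer weights. The left side is a lower bound for the maximum of $\langle g,v\rangle$ over the remaining face of $[-1,1]^n$. Since $\lambda\ge0$ was arbitrary, the minimax theorem gives a point of that face satisfying (1).

If one of the fixed weights is $-1$, this point also satisfies $\langle v,\mathbf 1\rangle\le n-2$. So the root must branch, and below its negative child no node of depth at most $k'$ is a leaf. There are at least $2^{k'}$ leaves.

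*Part 3.* Apply Lemma 3 with $h$ the least even integer not below $\sqrt{nD}$. Then $\eta^3\le\sqrt{2D/k}\to0$. ∎

*Remark.* Single predictions can be contested as well. Let $n\le m\le n^{3/2-\delta}$ and $D=\lfloor n^{\delta/3}\rfloor$, with $h$ as in part 3. Fix a positive test point $u^0$ of margin below $2h$; almost all test points qualify. In Lemma 3, draw $S$ from the positive coordinates of $u^0$. The rival then misclassifies $u^0$.

By Fact 6, (6) holds with $\rho$ in place of $\rho_d$, at a cost of $(C\sqrt D)^d$. Thus $W=O(\eta\sqrt D)=O(n^{-\delta/9})$, and degree $D$ is still fooled.

## 6. ε-GENERALISATION

Tolerating a fixed error lowers the exponent from $3/2$ to $5/4$.

**THEOREM 2.** *Let $0\le\varepsilon\le\frac14$ and $1\le D\le n/\log^4n$; both may depend on $n$.*

1. (Sufficiency). *If $m\ge Cm^*(\varepsilon,D)$, then error $\varepsilon$ can be certified in time $n^{O(D)}$.*
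2. (Necessity). *If $n\le m=o(m^*(\varepsilon,D))$, then degree $D$ is fooled at error $\varepsilon$.*

*Proof.* If $m\ge n\sqrt{n/D}$, apply Theorem 1 to the first $\lfloor n\sqrt{n/D}\rfloor$ examples. Otherwise we have $C\varepsilon^{-1}n(n/D)^{1/4}\le m\le n^{3/2}$, and proceed as follows.

Compute $w$ by majority rule, and abstain unless it is consistent. Change signs so that $w=\mathbf 1$. Define

$$s_t(x)=z_t+\langle x,u^t\rangle,\qquad\mathcal K=\{x\in H:s_t(x)\ge0\text{ for all }t\}.$$

With $T$ and $N$ as in Lemma 1, check the lower bound in (3), which is a test of positive semidefiniteness. By $n^{O(D)}$ linear programs, compute

$$A=\max_{x\in\mathcal K}\sum_{t\in T}s_t(x),\qquad B_j=\max_{I\subseteq T,\ |I|=j}\ \max_{x\in\mathcal K}\frac1j\sum_{t\in I}s_t(x)\quad(1\le j\le D).$$

Abstain if the check fails or any of these values is infinite.

For $x\in\mathcal K$, the $j$th largest of the numbers $s_t(x)$, $t\in T$, is at most $B_j$. Those after the $D$th are at most $B_D$ and have sum at most $A$. Since $s_t$ and $z_t$ are nonnegative,

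$$cN\|x\|^2\le\sum_{t\in T}(s_t-z_t)^2\le\sum_{j\le D}B_j^2+AB_D+\sum_{t\in T}z_t^2.\tag{8}$$

This is a computed bound $\|x\|\le\varrho$ on $\mathcal K$, valid for any sample.

Now let $v\ne0$ be any real vector with $\langle v,u^t\rangle\ge0$ for all $t$. If $\bar v\le0$, its projection on $H$ is a recession direction of the bounded set $\mathcal K$, and so vanishes. Then $v$ is a negative multiple of $\mathbf 1$, which is impossible. Hence $v$ is a positive multiple of $\mathbf 1+x$ with $x\in\mathcal K$. By Facts 2 and 3, its error is at most

$$\frac C{\sqrt n}\sum_{z\ge1}e^{-z^2/4\varrho^2}\le\frac{C\varrho}{\sqrt n}.$$

Return $w$ if this is at most $\varepsilon$, and abstain otherwise.

On a genuine sample, Lemma 1 gives $\|x\|\le CR$ on $\mathcal K$, and hence $\sum_{t\in T}s_t(x)^2\le CNR^2$. Thus $A\le CNR$ and $B_j\le CR\sqrt{N/j}$. Substitution in (8) gives

$$\varrho^2\le CR^2\big(\log 2D+\sqrt{n/D}\big)\le CR^2\sqrt{n/D}.$$

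The certified error is at most $C(n/m)(n/D)^{1/4}\le\varepsilon$. This proves sufficiency.

For necessity, apply Lemma 3 with $h$ the least even integer not below $\max(\sqrt{nD},3\varepsilon^2n)$. Then $n^{3/2}/\sqrt{h\rho}$ is of order $m^*$, so $\eta\to0$. Since $2\sqrt3/\pi>1$, Fact 1 shows that the second perceptron has error above $\varepsilon$. ∎

*Remarks.* The certificate (8) covers all real weight vectors, while the forged rival is binary. For fixed $\varepsilon$, the exponent $5/4$ therefore applies equally to ordinary half-spaces.

For bounded $D$, the certified error falls as $n^{5/4}/m$ until it reaches order $n^{-1/4}$, and then drops to zero. The abrupt transition to perfect generalisation thus reappears for certificates, at $m$ of order $n^{3/2}$.

## 7. SUMS OF SQUARES

A semidefinite program need not be a polynomial of low degree in its data, so it requires a separate argument.

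**THEOREM 3.** *Fix $0<\delta<\frac18$, and let $n\le m\le n^{9/8-\delta}$. With high probability, (2) has no sum-of-squares refutation of degree $\lfloor n^{\delta/4}\rfloor$, even for $\ell=3n/\log n$.*

The theorem follows from a deterministic statement about nearly orthogonal inequalities.

**LEMMA 4.** *Let $D\ge1$, $0<\zeta\le1$, and $|\kappa_i|\le2$ for $1\le i\le n$. Let $g_t$ be finitely many unit vectors in $\mathbb R^n$ whose coordinates and mutual inner products are at most $\gamma$ in modulus. Let $b_t\ge\zeta$, and write $\xi_t(x)=\langle g_t,x\rangle$. Suppose that*

$$\gamma\,\Big\|\sum_tg_tg_t^{\mathsf T}/b_t\Big\|\le c\,\zeta^3/D^{13}.\tag{9}$$

*Then there is a linear functional $\tilde{\mathbb E}$ on polynomials, vanishing on all multiples of each $x_i^2-\kappa_ix_i-1$, such that*

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}(b_t+\xi_t)p^2\ge0$$

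*for every $t$ and every $p$ of degree at most $D$.*

*Proof.* The idea is to give $x$ the cumulants, of order three and higher, of independent positive jumps in the directions $g_t$. The mean and covariance are left unchanged.

Fix a small constant $c_1$, and put

$$\theta=c_1\zeta/D^3,\qquad J=\theta/\gamma,\qquad\delta_t=512D^4/(b_tJ).$$

If the constant in (9) is small enough in terms of $c_1$, then

$$\sum_t\delta_t\langle g_t,a\rangle^2\le\theta^2\|a\|^2\qquad(a\in\mathbb R^n).\tag{10}$$

In particular, $\delta_t\le1$.

*Step 1: the jump laws.* Let $\omega$ have density $2y/J^2$ on $[0,J]$. Let $\pi_t$ be the mixture of $\omega$, with weight $\delta_t/4$, and a point mass at $8/b_t$. We claim that

$$\int\frac{d\pi_t}y\le\frac{b_t}4,\qquad\Big(\int r\,d\pi_t\Big)^2\le\delta_t\int r^2d\pi_t,\qquad\int y\,d\pi_t\le\delta_tJ\tag{11}$$

for every polynomial $r$ of degree at most $D$ with $r(0)=0$.

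The first bound holds because $b_t/8+2/J\le b_t/4$. For the second, Markov's inequality for polynomials on $[0,J]$ states that $\|r'\|_\infty\le2D^2\|r\|_\infty/J$. So $|r|\ge\|r\|_\infty/2$ on an interval of length $J/(4D^2)$, whence $\|r\|_\infty\le8D^2\|r\|_{L^2(\omega)}$. It follows that $|r(8/b_t)|\le(\delta_t/4)\|r\|_{L^2(\omega)}$, and

$$\Big|\int r\,d\pi_t\Big|\le\frac{\delta_t}2\|r\|_{L^2(\omega)}\le\sqrt{\delta_t}\,\|r\|_{L^2(\pi_t)}.$$

The third bound follows from the second with $r(y)=y$.

*Step 2: a positive form.* For a linear functional $\lambda$ on polynomials, define the operator $\lambda^\circ f(x)=\lambda(f(x+\cdot))$. Such operators are combinations of derivatives, and they commute. Let $f_{\ge3}$ be the part of $f$ of degree at least three, and set

$$\nu(f)=\sum_t\int f_{\ge3}(yg_t)\,\frac{d\pi_t(y)}{y^2},\qquad Mf=(e^{\nu^\circ}f)(0).$$

The exponential series terminates, since $\nu^\circ$ lowers degree.

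Let $\mathcal P$ be the space of multilinear polynomials of degree at most $D$. For $p\in\mathcal P$, write

$$p(yg_t)=p(0)+y\phi_t(y),\qquad\phi_t=\langle g_t,\nabla p(0)\rangle+r_t,\qquad r_t(0)=0.$$

Put $Z^2=\sum_t\int r_t^2d\pi_t$. By (10), (11) and Cauchy–Schwarz,

$$\begin{aligned}\mathcal Q(p)&:=\|\nabla p(0)\|^2+\nu\big((p-p(0))^2\big)\\&=\|\nabla p(0)\|^2+2\sum_t\langle g_t,\nabla p(0)\rangle\int r_t\,d\pi_t+Z^2\ \ge\ \tfrac12\big(\|\nabla p(0)\|^2+Z^2\big).\end{aligned}\tag{12}$$

Hence $\mathcal Q=\sum_{k\ge1}\lambda_k^2$ for linear functionals $\lambda_k$ on $\mathcal P$ that vanish on constants. Put $\lambda_0(p)=p(0)$, $\Delta_k=\lambda_k^\circ$, and $|p|^2=\sum_{k\ge0}\lambda_k(p)^2$.

Define

$$p\star q=\sum_{I\subseteq\{1,\dots,n\}}\partial_Ip\,\partial_Iq.$$

This is obtained by applying $\exp\sum_i\partial_i\otimes\partial_i$ to $p\otimes q$ and multiplying the factors. On products, $\nu^\circ$ acts as $\nu^\circ\otimes1+1\otimes\nu^\circ+\mathcal C$, where the definition of $\mathcal Q$ gives

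$$\mathcal C+\sum_i\partial_i\otimes\partial_i=\sum_{k\ge1}\Delta_k\otimes\Delta_k.$$

All these operators commute, so

$$\|p\|_*^2:=M(p\star p)=\sum_{j=0}^D\frac1{j!}\sum_{k_1,\dots,k_j\ge1}\big(M\Delta_{k_1}\cdots\Delta_{k_j}p\big)^2.$$

Thus $\|\cdot\|_*$ is a Hilbert seminorm. Replacing $p$ by $\Delta_kp$ and summing over $k\ge1$ multiplies the $j$th term by $j$. Also, by (12), the family $(\partial_i)$ is the image of $(\Delta_k)_{k\ge1}$ under a matrix of norm at most $\sqrt2$. Therefore

$$\sum_{k\ge0}\|\Delta_kp\|_*^2\le(D+1)\|p\|_*^2,\qquad\sum_{|K|=j}\|\partial_Kp\|_*^2\le\frac{(2D)^j}{j!}\|p\|_*^2.\tag{13}$$

*Step 3: multiplication by a coordinate is small.* Let $[F]$ be the infimum of $\sum_l\|p_l\|_*\|q_l\|_*$ over representations $F=\sum_lp_l\star q_l$ with $p_l,q_l\in\mathcal P$. Then $|MF|\le[F]$.

Suppose that $|\lambda(pq)|\le A|p||q|$ on $\mathcal P$. Then $\lambda(pq)=\sum_{k,l\ge0}A_{kl}\lambda_k(p)\lambda_l(q)$ for a matrix of norm at most $A$. Hence $\lambda^\circ(p\star q)=\sum A_{kl}\,\Delta_kp\star\Delta_lq$, and (13) gives

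$$[\lambda^\circ F]\le A(D+1)[F].\tag{14}$$

We next show that, for coordinate functions $a_1,\dots,a_j$ with $j\ge1$,

$$|\nu(a_1\cdots a_j\,pq)|\le9\theta^j|p||q|.\tag{15}$$

We have $|a_i(g_s)|\le\theta/J$. By (10)–(12),

$$\sum_s\int y\phi_s^2\,d\pi_s\le4J|p|^2,\qquad\sum_sa_i(g_s)^2\int y\,d\pi_s\le J\theta^2.$$

Expand $p(yg_s)q(yg_s)$ into four terms, and apply Cauchy–Schwarz with $y\le J$.

- The term with both factors $\phi_s$ contributes at most $4\theta^j|p||q|$.
- Each term with one such factor contributes at most $2\theta^j|p||q|$. For $j=1$ only its part $r_s$ enters $\nu$, and we use $|\sum_sa_1(g_s)\int r_s\,d\pi_s|\le\theta Z$.
- The term $p(0)q(0)$ contributes nothing for $j\le2$, and at most $\theta^j|p||q|$ otherwise.

This proves (15). Let $\nu_{-t}$ denote $\nu$ with its $t$th summand omitted. The same proof gives (15) for $\nu_{-t}$ with $a_1=\xi_t$, since $|\xi_t(g_s)|\le\gamma$ for $s\ne t$.

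For a linear form $a$, write $(a\lambda)(f)=\lambda(af)$. Then

$$\lambda^\circ(af)=a\,\lambda^\circ f+(a\lambda)^\circ f,\qquad M(af)=M\big((a\nu)^\circ f\big).\tag{16}$$

Iterating (16) expresses $M(a_1\cdots a_jF)$ as a sum over the partitions of $\{1,\dots,j\}$. Each term applies to $F$ one operator $(\prod_{i\in B}a_i\cdot\nu)^\circ$ for each block $B$, and then applies $M$. There are at most $j^j$ partitions.

Put $\vartheta=9(D+1)(2D+3)\theta$ and $X_t=(\xi_t\nu_{-t})^\circ$. For a polynomial $f$, let $f^\#$ be the sum of the moduli of its coefficients, with those of degree $j$ weighted by $\vartheta^j$. Then (14) and (15) give

$$|M(fF)|\le f^\#[F],\qquad|MX_t(fF)|\le\vartheta f^\#[F]\qquad(\deg f\le2D+2).\tag{17}$$

For the second bound, $\xi_t$ is one more element of the set being partitioned, and its block uses $\nu_{-t}$. Note that $D\vartheta\le Cc_1\zeta$.

*Step 4: the functional.* Let $f^{\rm ml}$ be the multilinear reduction of $f$ under $x_i^2=1+\kappa_ix_i$. Define $\tilde{\mathbb E}f=Mf^{\rm ml}$. It remains to prove the two inequalities for $p\in\mathcal P$.

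Let $\chi_i=\kappa_ix_i-x_i^2$ and $\chi_K=\prod_{i\in K}\chi_i$. In one variable, $(pq)^{\rm ml}=pq+(1+\chi_i)\partial_ip\,\partial_iq$. Applying this in every coordinate gives

$$F:=(p^2)^{\rm ml}=\sum_K\chi_K\,(\partial_Kp\star\partial_Kp).\tag{18}$$

If $a\in\mathbb R^n$ has $\|a\|_\infty\le\theta$, then $\chi_K(\cdot+a)^\#\le(8\vartheta)^{|K|}$. Apply (17) and (13) to the translate of (18). For small $c_1$ we obtain

$$M\big(F(\cdot+a)\big)\ge\big(2-e^{16D\vartheta}\big)\|p(\cdot+a)\|_*^2\ge\tfrac12\|p(\cdot+a)\|_*^2.\tag{19}$$

Taking $a=0$ proves that $\tilde{\mathbb E}p^2\ge0$.

*Step 5: the inequalities.* We have $(\xi_tF)^{\rm ml}=\xi_tF+\sum_ig_{ti}(1+\chi_i)\partial_iF$. Apply (16) to the first term. The $t$th summand of $\nu$ combines with $\sum_ig_{ti}\partial_iF$ to form a difference quotient:

$$\tilde{\mathbb E}\,\xi_tp^2=\int\frac{M(F(\cdot+yg_t))-MF}y\,d\pi_t(y)+MX_tF+\sum_ig_{ti}M(\chi_i\partial_iF).$$

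Since $\|yg_t\|_\infty\le\theta$, (19) and (11) bound the integral below by $-b_tMF/4$. By (17), (18) and (13), the second term is at most $2\vartheta\|p\|_*^2$ in modulus.

For the third term, differentiate (18):

$$\partial_iF=2\sum_K\chi_K(\partial_i\partial_Kp\star\partial_Kp)+\sum_{K\ni i}(\kappa_i-2x_i)\chi_{K\setminus i}(\partial_Kp\star\partial_Kp).$$

Use (17), then Cauchy–Schwarz in $i$, then (13). The third term has modulus at most

$$\sum_K(8\vartheta)^{|K|}\big(16\vartheta\sqrt{2D}+4|K|\big)\|\partial_Kp\|_*^2\le CD\vartheta\|p\|_*^2.$$

Finally, $\|p\|_*^2\le2MF$ by (19). For small $c_1$ it follows that

$$\tilde{\mathbb E}\,\xi_tp^2\ge-(b_t/4+Cc_1\zeta)MF\ge-b_t\tilde{\mathbb E}p^2.\qquad∎$$

*Proof of Theorem 3.* We first find a fractional centre at which no inequality is nearly tight. Put

$$z_0=\frac{cn^{3/2}}{m\log^3n},\qquad T=\{t:z_t\le z_0\},\qquad Y=\sum_{t\in T}u^t,\qquad a=\frac{\mathbf 1+z_0Y/n}{\log n}.$$

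With high probability, $|T|\le n/\log^3n$ and all margins are at most $C\sqrt{n\log n}$. Condition on such margins. By Fact 3, any vector $y$ independent of $u^t$ satisfies

$$|\langle y,u^t\rangle|\le C\|y\|\sqrt{\log n}\tag{20}$$

except with probability $n^{-4}$.

Hoeffding's inequality gives $\|Y\|_\infty\le C\sqrt n/\log n$ with high probability, so $\|a\|_\infty\le2/\log n$. Apply (20) to $Y$ with the term $u^t$ removed, if it is present. The resulting inner product has modulus at most $n/2$. Since $\langle u^t,u^t\rangle=n$, we obtain, both inside and outside $T$,

$$\langle a,u^t\rangle\ge\frac{\max(z_t,z_0)}{2\log n}.$$

Put $\sigma_i=\sqrt{1-a_i^2}$ and $x_i=(v_i-a_i)/\sigma_i$. The condition $v_i^2=1$ becomes $x_i^2=1+\kappa_ix_i$, with $\kappa_i=-2a_i/\sigma_i$. Set $u^0=-\mathbf 1$. The inequalities of (2) become $b_t+\langle g_t,x\rangle\ge0$ for $0\le t\le m$, where

$$g_{ti}=\frac{\sigma_iu_i^t}{\|\sigma\|},\qquad b_0\ge1,\qquad b_t\ge\zeta\,\frac{\max(z_t,z_0)}{z_0}\ \ (t\ge1),\qquad\zeta=\frac{z_0}{3\sqrt n\log n}.$$

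Removing $u^t$ from $Y$ changes each $\sigma_i^2$ by $O(z_0/n)$. It therefore changes $\sum_i\sigma_i^2u_i^su_i^t$ by $O(\sqrt n)$, and (20) applies to what remains. A union bound over pairs allows us to take $\gamma=C\sqrt{(\log n)/n}$.

Now remove the conditioning. The independent matrices $u^t(u^t)^{\mathsf T}/\max(z_t,z_0)$ have norm at most $n/z_0$. By Facts 2 and 3, their means have norm at most $C(\log n)/\sqrt n$. By Fact 5, their sum has norm at most $Cn(\log n)/z_0$ with high probability. Hence

$$\Big\|\sum_tg_tg_t^{\mathsf T}/b_t\Big\|\le\frac{C\log n}\zeta.$$

Condition (9) thus holds if $\zeta^4\ge CD^{13}n^{-1/2}\log^{3/2}n$. This is true for large $n$, because $\zeta\ge cn^{-1/8+\delta}/\log^4n$ and $D\le n^{\delta/4}$. Applying the functional of Lemma 4 to a refutation would give $-1\ge0$. ∎

## 8. SUMMARY

Linearly many examples determine a binary perceptron, and $O(n\log n)$ examples let majority rule find it. An efficient learner can prove that its answer has error at most $\varepsilon$ from $O(n^{5/4}/\varepsilon)$ examples, and that it is exactly right from $O(n^{3/2})$ examples. Time $n^{O(D)}$ reduces these numbers by factors $D^{1/4}$ and $D^{1/2}$ respectively.

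Both tradeoffs are matched by lower bounds for polynomial tests of degree $D$. The second is also matched, up to logarithms, for branch-and-bound. At the sample size where majority rule first succeeds, a tree proof of its success has size $\exp(n/\log^{O(1)}n)$, and a sum-of-squares proof needs degree polynomial in $n$.

Two questions remain. Our sum-of-squares bound reaches the exponent $9/8$, whereas polynomial tests indicate $5/4$ for fixed error and $3/2$ for zero error. It is also open whether these thresholds can be derived, for all efficient algorithms, from a standard hardness assumption.
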